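\documentclass{amsart}

\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eg}{\mathsf{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Sine}{\mathrm{Sine}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sa}{\mathsf{a}}
\renewcommand\Im{\operatorname{Im}}
\renewcommand\Re{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Bulk universality for conditionally isotropic rows]{Bulk universality for random matrices with conditionally isotropic rows}
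\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider real $n\times N$ random matrices, $N/n\to c$, with no independence between rows or within a row. We assume that, given all the other rows, each row has a bounded second moment matrix at mean square Hilbert--Schmidt distance $o(\sqrt n)$ from the identity, and that its quadratic forms have variance of at most the Gaussian order. We show that the local eigenvalue statistics of the sample covariance matrix approach the $\Sine_1$ process at all bulk energies outside a set of vanishing measure. Under exact conditional isotropy and a $2+\epsilon$ moment bound for quadratic forms, this holds at every fixed bulk energy other than $c-1$. The bound $o(\sqrt n)$ cannot be replaced by $O(\sqrt n)$, and if one conditions only on the preceding rows, then every $\Sine_\beta$ process occurs.
\end{abstract}

\maketitle

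\section{Introduction and Main Results}

Let $A_n$ be an $n\times N$ real random matrix with $N/n\to c\in(0,\infty)$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\frac1nA_nA_n^\T$. When the entries are i.i.d.\ and standardized, the empirical distribution of the eigenvalues tends to the Marchenko--Pastur law \cite{MP}. Apart from a possible atom at the origin, this law has density
$$ p_c(x)=\frac{\sqrt{(x-a)(b-x)}}{2\pi x},\qquad a=(1-\sqrt c)^2<x<b=(1+\sqrt c)^2 . $$
The individual eigenvalues near an energy $x\in(a,b)$ are described by the point process
$$ \Xi_n(x):=\sum_{i=1}^n\delta_{np_c(x)(\lambda_i-x)} . $$
For Gaussian entries, $\Xi_n(x)$ converges to the $\Sine_1$ process, the bulk limit of the GOE. Unless stated otherwise, we give the $\Sine_\beta$ processes intensity one. Bulk universality is the assertion that this limit is shared by other matrices. For independent entries, see \cite{TV,ESYY,PY}.

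The Marchenko--Pastur law tolerates a great deal of dependence. For independent isotropic rows it is governed by the concentration of quadratic forms \cite{BZ,Y}. G\"otze and Tikhomirov \cite{GT} and Adamczak \cite{A} obtained it under martingale-type conditions on the entries. In \cite{OR}, O'Rourke obtained it from conditions on the first four moments of each row \emph{given all the other rows}. He allows correlations of size $o(n^{-1/2})$ within a row.

Less is known about individual eigenvalues. For Hermitian matrices with correlated entries, bulk universality holds when the dependence decays with the distance between entries \cite{AEK,Che,EKS}. For independent rows whose quadratic forms concentrate in all moments, optimal local laws were proved by Fan, Ma, Paquette and Wang \cite{FMPW} and by Ma and Misiakiewicz \cite{MM}, and the Tracy--Widom law by Chen and Lyu \cite{CL}. For independent rows drawn from a code with four-wise independent coordinates, Chan, Tarokh and Xiong \cite{CTX} obtained the Marchenko--Pastur law at a rate of about $n^{-1/4}$.

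In this paper we show that conditional moment hypotheses of the kind used in \cite{OR} determine the local statistics in the bulk. No independence, decay of dependence, invariance or smoothness is required. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the spectral and Hilbert--Schmidt norms, and treat the rows $r_1,\dots,r_n$ of $A_n$ as column vectors.

\begin{definition}[Condition {\bf C1}] \label{def:C1}
For each $k$, let $\cF_k$ be a $\sigma$-algebra with respect to which all the rows $r_l$, $l\ne k$, are measurable. Put $\E_k=\E[\,\cdot\mid\cF_k]$ and $\Sigma_k=\E_k r_kr_k^\T$. The sequence $\{A_n\}$ obeys condition {\bf C1} if $N/n\to c\in(0,\infty)$ and, for some constant $C_0$,
\begin{enumerate}[(i)]
\item $\|\Sigma_k\|\le C_0$ a.s.\ for all $k$;
\item $\E_k|r_k^\T Br_k-\tr\Sigma_kB|^2\le C_0\|B\|_2^2$ a.s.\ for all $k$ and all real symmetric $B$;
\item $\frac1n\sum_{k=1}^n\E\|\Sigma_k-I\|_2^2=o(n)$.
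\end{enumerate}
\end{definition}

\begin{remark}
Given (i), condition (iii) follows from the hypotheses of \cite{OR} on conditional variances and pair correlations. We drop the assumptions of \cite{OR} that the rows are centered and that distant rows are independent. On the other hand, (i) and (ii) are additional requirements. Condition (ii) involves only fourth moments. It extends at once to complex, non-symmetric, $\cF_k$-measurable $B$.
\end{remark}

\begin{example}
Suppose $A_n$ has a density $f\le e^{o(n^2)}$ with respect to the standard Gaussian measure, where $f$ is even and log-concave in each row separately. The Brascamp--Lieb inequality \cite{BL} gives $\Sigma_k\preceq I$, and gives (ii) with $C_0=4$. Hence $\|\Sigma_k-I\|_2^2\le N-\tr\Sigma_k$. Gaussian large deviations give $\E\|A_n\|_2^2\ge(1-o(1))nN$, so (iii) holds.

For instance, we may condition a Gaussian matrix on the event that $|\langle r_k,r_l\rangle|\le t_n\sqrt N$ for all $k\ne l$, where $t_n\to\infty$ arbitrarily slowly. This event has probability $e^{-o(n^2)}$, as one sees by applying \v{S}id\'ak's inequality row by row while requiring $|r_k|^2\le2N$. It is not convex, and it couples every pair of rows.
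\end{example}

\begin{example} \label{ex:code}
Let $A_n$ be the $\pm1$ matrix given by a uniformly random word of a binary linear code of length $nN$. Suppose no dual word has exactly two or exactly four nonzero coordinates in any one row. Then the conditional second and fourth moments of each row are those of independent signs, so {\bf C1} holds. This includes independent rows from a binary code of dual distance at least five.
\end{example}

Point configurations carry the vague topology. Our main result is the following.

\begin{theorem} \label{thm:main}
Let $\{A_n\}$ obey condition {\bf C1}. Then for every bounded continuous function $F$ of a point configuration,
$$ \int_a^b\left|\E F(\Xi_n(x))-\E F(\Sine_1)\right|dx\longrightarrow0\qquad\text{as } n\to\infty. $$
\end{theorem}

\begin{theorem} \label{thm:fixed}
Let $\{A_n\}$ obey condition {\bf C1} with $\Sigma_k=I$ for all $k$. Assume also that, for some $\epsilon>0$,
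$$ \E_k|r_k^\T Br_k-\tr B|^{2+\epsilon}\le C_0\|B\|_2^{2+\epsilon}\quad\text{a.s.} $$
for all $k$ and all real symmetric $B$. Then $\Xi_n(x)$ converges in distribution to $\Sine_1$ for every $x\in(a,b)$ with $x\neq c-1$.
\end{theorem}

The next result shows that two features of the hypotheses of \cite{OR}, the bound $o(n^{-1/2})$ and the conditioning on all other rows, cannot be relaxed here.

\begin{theorem} \label{thm:sharp}
\begin{enumerate}[(a)]
\item Along a sequence $n=N\to\infty$ there are Gaussian matrices with independent rows, unit variances, and correlations $\pm(N-1)^{-1/2}$ within each row, which satisfy (i) and (ii) but not the conclusion of Theorem \ref{thm:main}.
\item Let $\beta>0$, $N>n$ and $N/n\to c$. There are real matrices which satisfy the hypotheses of Theorem \ref{thm:fixed} with $\cF_k$ replaced by $\sigma(r_1,\dots,r_{k-1})$, and for which $\Xi_n(x)$ converges to $\Sine_\beta$ for every $x\in(a,b)$.
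\end{enumerate}
\end{theorem}

\begin{remark}
We obtain no rate of convergence and no result at the edges. The energy $c-1$ lies in the bulk only when $c>1$. It is excluded because of the last step of the proof, and we do not know whether it is really exceptional.
\end{remark}

The proof has four steps.
\begin{enumerate}[1.]
\item We prove a weak local law at a large constant multiple of the eigenvalue spacing. For Theorem \ref{thm:main}, the argument is related in spirit to proofs of absolutely continuous spectrum on trees \cite{ASW}.
\item We show that the entries of the eigenvectors of $A_nA_n^\T$ near $x$ have a Gaussian empirical distribution. This is the main step. It uses a supermartingale built from tensor norms, along the characteristics of the process of adding rows. See \cite{SW} for characteristics in local laws, and \cite{BY,BS} for Gaussian eigenvectors in other models.
\item It follows that two random rows are locally invariant under rotations of the pair. A spherical distribution with constant conditional variance is Gaussian \cite{K}. A version of this fact yields the loop equations for the matrix with a random row deleted, and a theorem of Bourgade and Huang \cite{BH} identifies its limit.
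\item We restore the deleted rows by an explicit deconvolution.
\end{enumerate}

\section{Stieltjes Transform}

A Herglotz function is a holomorphic $f$ on the upper half-plane $\C_+$ with $\Im f\ge0$. We extend it by $f(\bar\zeta)=\overline{f(\zeta)}$. It has a representation
$$ f(\zeta)=f_0+f_1\zeta+\int\Big(\frac1{t-\zeta}-\frac t{1+t^2}\Big)d\nu(t), $$
and we call $\nu$ its measure. We use the following standard facts.
\begin{itemize}
\item The function $y\Im f(u+iy)$ is nondecreasing in $y$, and $y^{-1}\Im f(u+iy)$ is nonincreasing.
\item One has $|f(w)|\le C|f(\zeta)|$, where $C$ depends only on the hyperbolic distance from $w$ to $\zeta$. Thus a family that is bounded at one point is normal.
\item Locally uniform convergence implies vague convergence of the measures.
\end{itemize}
By polarization, the compactness and convergence statements extend to symmetric matrix-valued functions. Microscopic limits of spectra were studied through random Herglotz functions in \cite{AW}.

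Write $f[\zeta,w]=(f(\zeta)-f(w))/(\zeta-w)$, extended holomorphically to $\zeta=w$.

\begin{lemma}[{\cite[Theorem 1.5]{BH}, $\beta=1$}] \label{lemma:BH}
Let $s$ be a random Herglotz function whose measure is a point configuration, and suppose that $s(w)$ has finite moments of all orders. Suppose that for all $k\geq 0$ and $w,w_1,\dots,w_k\in\C\setminus\R$,
$$ \E\Big[\big(s'(w)+s(w)^2+1\big)\prod_{i=1}^ks(w_i)+2\sum_{i=1}^k\partial_{w_i}s[w,w_i]\prod_{j\ne i}s(w_j)\Big]=0 . $$
Then the measure of $s$ is the $\Sine_1$ process of intensity $1/\pi$.
\end{lemma}

Let $m(z)$ be the Herglotz solution of $zm^2+(z+c-1)m+c=0$. It extends continuously to $x\in(a,b)$. With $m=m(x)$ we have
\begin{equation} \label{eq:m}
m=\frac{1-c-x}{2x}+i\pi p_c(x),\qquad \alpha:=\frac1{1+m}=1-c-xm,\qquad|\alpha|^2=x,
\end{equation}
and, for every $S\in\C$,
\begin{equation} \label{eq:quad}
1-(1+S)(1-c-xS)=x(S-m)(S-\bar m).
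\end{equation}

\section{Proof of Theorems \ref{thm:main}, \ref{thm:fixed} and \ref{thm:sharp}}

Assume {\bf C1}. Permute the rows uniformly at random, multiply them by independent random signs, and add the permutation and the signs to the relabeled $\sigma$-algebras. This changes neither the eigenvalues nor the hypotheses. So we may assume that the rows are exchangeable, that their law is invariant under sign changes of rows, and that $\E\|\Sigma_k-I\|_2^2=o(n)$ uniformly in $k$. This reduction would not be available if we conditioned only on the past.

Fix a compact interval $\cI\subset(a,b)\setminus\{c-1\}$. Let $x=x_n$ be a random point of $\cI$, independent of everything else, and add it to each $\cF_k$. For $q\ge0$ put
$$ H_q=\sum_{k>q}r_kr_k^\T-nx,\qquad G_q(\zeta)=(H_q-\zeta)^{-1},\qquad S_q=\tr G_q . $$
For $q\ge1$ put $Q_q=r_q^\T G_qr_q$. The Sherman--Morrison formula gives
\begin{equation} \label{eq:SM}
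\begin{gathered}
G_{q-1}=G_q-\frac{G_qr_qr_q^\T G_q}{1+Q_q},\qquad 1-r_q^\T G_{q-1}r_q=\frac1{1+Q_q},\\
S_{q-1}=S_q-\frac{Q_q'}{1+Q_q}.
\end{gathered}
\end{equation}
In particular $|S_{q-1}-S_q|\le1/\Im\zeta$.

We call $\{x_n\}$ \emph{regular} if, for all $1\le k\le q$ and $\zeta\in\C_+$,
\begin{gather}
\E\|(\Sigma_k-I)G_q(i)\|_2^2\longrightarrow0, \label{eq:R1}\\
\limsup_{n\to\infty}\E\big[1\wedge(|S_{q-1}(\zeta)-m|+|Q_q(\zeta)-m|)^2\big]\le\frac C{\Im\zeta}, \label{eq:R2}
\end{gather}
with $C$ independent of $q$ and $\zeta$.

\begin{lemma} \label{lemma:local}
The sequence $\{x_n\}$ is regular in each of the following cases:
\begin{enumerate}[(a)]
\item the $x_n$ have uniformly bounded densities;
\item the hypotheses of Theorem \ref{thm:fixed} hold and $x_n$ is a constant.
\end{enumerate}
\end{lemma}

\begin{lemma} \label{lemma:vectors}
Let $\{x_n\}$ be regular, and fix $q\ge0$ and $R>0$. Then
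$$ \sup_u\Big|\frac1n\sum_{l>q}\cos\big(x^{-1/2}\langle r_l,u\rangle\big)-e^{-|u|^2/2}\Big|\longrightarrow0 $$
in probability. The supremum is over all real $u$ with $|u|\le R$ in the spectral subspace of $H_q$ for $[-R,R]$.
\end{lemma}

We assume these lemmas for now and pass to the limit along a regular sequence. Let $X_q$ be the $N\times2$ matrix with columns $r_{q+1},r_{q+2}$. Put $M_q=X_q^\T G_qX_q$ and $\mathbf Q_q=X_q^\T G_{q+2}X_q$. Then
\begin{equation} \label{eq:wood}
I-M_q=(I+\mathbf Q_q)^{-1},\qquad S_{q+2}=S_q-\big(\log\det(I-M_q)\big)' .
\end{equation}
The second diagonal entry of $\mathbf Q_q$ is $Q_{q+2}$, and the first has the same law. By (i), the off-diagonal entry has $\cF_{q+1}$-conditional second moment at most $C_0\Im Q_{q+2}/\Im\zeta$. Hence \eqref{eq:R2} makes all these Herglotz functions tight.

Pass to a subsequence along which $x$ and all the functions $S_q,Q_q,\mathbf Q_q,M_q$ converge jointly in law. We use the same letters for the limits. The identities among these functions in \eqref{eq:SM} and \eqref{eq:wood} persist. As $y\to\infty$, we have in probability
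\begin{equation} \label{eq:infty}
S_q(iy)\to m,\qquad\mathbf Q_q(iy)\to mI,\qquad M_q(iy)\to(c+xm)I .
\end{equation}

Let $\lambda_j$ now denote the poles of the limit $S_q$, with multiplicity. We claim that, on an extension of the probability space,
\begin{equation} \label{eq:down}
M_q(\zeta)=(c+xS_q(\zeta))I+x\sum_j\frac{g_jg_j^\T-I}{\lambda_j-\zeta},
\end{equation}
where, given $(x,S_q)$, the $g_j$ are independent standard Gaussian vectors in $\R^2$.

Indeed, at finite $n$, condition on $x$ and on the unordered collection $\{\pm r_l\}_{l>q}$. Then $r_{q+1},r_{q+2}$ are sampled without replacement and given random signs. The number of eigenvalues of $H_q$ in $[-R,R]$ is tight. By Lemma \ref{lemma:vectors}, the coordinates of the two rows along the corresponding eigenvectors are asymptotically independent $N(0,x)$ variables. So the measure of the limit $M_q$ is $x\sum_jg_jg_j^\T\delta_{\lambda_j}$.

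The series in \eqref{eq:down} converges locally uniformly, and has conditional variance $O(\Im S_q(\zeta)/\Im\zeta)$. The two sides of \eqref{eq:down} have the same second derivative. Their difference is therefore affine, and it vanishes by \eqref{eq:infty}.

\begin{lemma} \label{lemma:minor}
In any such limit, for every $q\ge1$ and conditionally on $x$, the poles of $S_q$ form a $\Sine_1$ process of intensity $p_c(x)$.
\end{lemma}

\begin{lemma} \label{lemma:top}
The conclusion of Lemma \ref{lemma:minor} also holds for $q=0$.
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:fixed}]
The matrices $A_nA_n^\T$ and $H_0+nx$ have the same nonzero eigenvalues. By Lemma \ref{lemma:top}, $\Xi_n(x_n)$ converges in law to $\Sine_1$ for every regular sequence. With Lemma \ref{lemma:local}(b), this proves Theorem \ref{thm:fixed}.

Suppose Theorem \ref{thm:main} fails for some $F$. After passing to a subsequence and possibly changing the sign of $F$, we find $\varepsilon>0$, an interval $\cI$ as above, and sets $U_n\subset\cI$ of measure at least $\varepsilon$, such that $\E F(\Xi_n(x))\geq\E F(\Sine_1)+\varepsilon$ for $x\in U_n$. If $x_n$ is uniform on $U_n$, then $\{x_n\}$ is regular by Lemma \ref{lemma:local}(a). This is a contradiction.
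\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(a) Let $N-1$ be a prime congruent to $1$ modulo $4$. Paley's conference matrix $W$ is symmetric, has zero diagonal and off-diagonal entries $\pm1$, and satisfies $W^2=(N-1)I$. Give half of the rows covariance $I+W/\sqrt{N-1}$, and the other half covariance $I-W/\sqrt{N-1}$. Conditions (i) and (ii) hold.

These covariances are twice the projections onto two orthogonal subspaces of dimension $N/2$. So $\frac1nA_nA_n^\T$ is the direct sum of two independent normalized Wishart matrices of size $n/2$. For each $x\in(0,4)$, the limit of $\Xi_n(x)$ is a union of two independent $\Sine_1$ processes of intensity $1/2$. This process has no level repulsion, so it is not $\Sine_1$.

(b) Given $r_1,\dots,r_{k-1}$, choose an orthonormal eigenbasis $u_j$ of $\sum_{l<k}r_lr_l^\T$ and set $r_k=\sum_j\pm\sqrt{w_j}\,u_j$. Here the signs are uniform, the $w_j$ are Gamma variables of shape $\beta/2$ and mean one, and all are independent. Given the past, $r_k$ has independent standardized coordinates in this basis, with all moments bounded. So the hypotheses hold.

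Let $\mu_1,\dots,\mu_{k-1}$ be the old nonzero eigenvalues. The new ones solve
$$ 1=\frac{w_0}{\lambda}+\sum_{j<k}\frac{w_j}{\lambda-\mu_j}, $$
where $w_0$, the total weight on the kernel, has shape $\beta(N-k+1)/2$. This is the known recursive construction of the $\beta$-Laguerre ensemble \cite{FR,DEKV}. Thus the eigenvalues of $A_nA_n^\T$ have density proportional to
$$ \prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i\lambda_i^{\beta(N-n+1)/2-1}e^{-\beta\lambda_i/2}. $$
Jacquot and Valk\'o \cite{JV} proved that this ensemble converges to $\Sine_\beta$ at every bulk energy.
\end{proof}

\section{Proof of Lemma \ref{lemma:local}}

Fix $q\ge0$ and $\zeta$. We may assume $\eta:=\Im\zeta\ge1$. In this section we use the macroscopic variable $z$, and put
$$ S(z)=\tr\Big(\sum_{l>q}r_lr_l^\T-nz\Big)^{-1}. $$
For $k>q$, let $G^{(k)}(z)$ be the same resolvent with $r_k$ omitted, and let $Q^{(k)}=r_k^\T G^{(k)}r_k$. At $z=x+\zeta/n$ we have $S=S_q(\zeta)$ and $Q^{(q+1)}=Q_{q+1}(\zeta)$.

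Write $\langle\cdot\rangle$ for the average over $k>q$. Summing the second identity in \eqref{eq:SM} over the rows gives
\begin{equation} \label{eq:self}
\Big(1-\frac qn\Big)\Big\langle\frac1{1+Q^{(k)}}\Big\rangle=1-\frac{N+q}n-zS .
\end{equation}
Write $Q^{(k)}=S+\delta_k+\delta_k'$, where $\delta_k'=\tr(\Sigma_k-I)G^{(k)}$. By (ii),
\begin{equation} \label{eq:delta}
\E_k|\delta_k|^2\le2C_0\|G^{(k)}\|_2^2+2(n\Im z)^{-2}.
\end{equation}
For fixed $z$, both $\delta_k$ and $\delta'_k$ tend to zero in $L^2$. Also $|1+Q^{(k)}|^{-1}$ and $|1+S|^{-1}$ are at most $|z|/\Im z$. So \eqref{eq:self} yields, in the usual way, that $S\to m$ in probability, locally uniformly on $\C_+$.

Let $\cI'\subset(a,b)$ be a compact interval containing $\cI$ in its interior, and put $\varepsilon_0=\frac18\inf_{\cI'}\Im m$.

\subsection*{Case (a)}
The spectral theorem gives
$$ \int\|(\Sigma_k-I)G_q(i)\|_2^2\,dx=\frac\pi n\|\Sigma_k-I\|_2^2, $$
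which proves \eqref{eq:R1}.

For \eqref{eq:R2}, let $x_0$ be uniform on $\cI'$ and let $Z_t$ be a planar Brownian motion started at $x_0+iv$. Both are independent of the matrix. Here $o(1)$ refers to $n\to\infty$ followed by $v\to0$. Let $\tau_0$ be the time at which $Z$ reaches height $\eta/n$. The density of $\Re Z_{\tau_0}$ is bounded above, and is bounded below near $\cI$. Moreover $\sup_{t\le\tau_0}|Z_t-x_0|=o(1)$ in probability.

We first control the errors along the path. Given the matrix and the $\Sigma_k$, the process $\delta_k(Z_{t\wedge\tau_0})$ is a bounded martingale. Since $\int\|G^{(k)}(u+i\eta/n)\|_2^2\,du=\pi N/(n\eta)$, \eqref{eq:delta} gives
\begin{equation} \label{eq:stop}
\E|\delta_k(Z_\tau)|^2\le C/\eta\qquad\text{for every stopping time }\tau\le\tau_0 .
\end{equation}

Next, $\delta_k'$ is a difference of Stieltjes transforms of two positive measures, each of mass at most $\sqrt N\|\Sigma_k-I\|_2/n$. If $f$ is such a transform, then $\Re\sqrt{-if}$ is a nonnegative harmonic function that dominates $|f|^{1/2}/\sqrt2$. Its value at $Z_0$ tends to zero in probability as $n\to\infty$. By the maximal inequality,
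\begin{equation} \label{eq:max}
\sup_{t\le\tau_0}|\delta_k'(Z_t)|\longrightarrow0\quad\text{in probability.}
\end{equation}

Put $m_0=m(x_0)$ and $\tau=\tau_0\wedge\inf\{t:|S(Z_t)-m_0|\ge\varepsilon_0\}$. We restrict all expectations to the event $|S(Z_0)-m_0|<\varepsilon_0$, which is determined at time zero and has probability $1-o(1)$.

Choose a smooth function $\phi$, compactly supported in $\C_+$, with $0\le\phi(w)\le\Im w/|1+w|^2$ there and with equality within distance $2\varepsilon_0$ of $m(\cI')$. Take imaginary parts in \eqref{eq:self} at $z=Z_\tau$ and use \eqref{eq:max}. We get
$$ \langle\phi(S+\delta_k)\rangle\le x_0\Im S+o(1). $$
The error is $o(1)$ in $L^1$, because the other two terms are bounded. Expand $\phi$ to second order and divide by $\Im S$. With $h=\nabla\phi/\Im w$, this gives
\begin{equation} \label{eq:onesided}
|1+S|^{-2}-x_0\le-h(S)\cdot\langle\delta_k\rangle+C\langle|\delta_k|^2\rangle+o(1)\qquad\text{at }Z_\tau .
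\end{equation}

Let $D=\E|S(Z_\tau)-m_0|^2$. The process $(1+S(Z_{t\wedge\tau}))^{-1}$ is a bounded martingale. It starts within $o(1)$ of $(1+m_0)^{-1}$, whose squared modulus is $x_0$ by \eqref{eq:m}. Hence the left side of \eqref{eq:onesided} has expectation at least $D/C-o(1)$.

On the right side, optional stopping gives $\E[h(m_0)\cdot\delta_k(Z_\tau)]=o(1)$. Since $h$ is Lipschitz, \eqref{eq:stop} now yields
$$ D\le C\sqrt{D/\eta}+C/\eta+o(1). $$
Thus $D\le C/\eta+o(1)$. As $\Prob(\tau<\tau_0)\le D/\varepsilon_0^2+o(1)$, we obtain
$$ \E[1\wedge|S(Z_{\tau_0})-m_0|^2]\le C/\eta+o(1). $$
By \eqref{eq:stop} and \eqref{eq:max}, the same bound holds for $Q^{(k)}$. The lower bound on the density of $\Re Z_{\tau_0}$ and the continuity of $m$ give \eqref{eq:R2}.

\subsection*{Case (b)}
Here \eqref{eq:R1} is trivial and $\delta_k'=0$. By height $y$ we mean the point $z=x+(\Re\zeta+iy)/n$. We consider the heights $y=2^j\eta\le vn$, where $v$ is a small constant. At the largest of them, $|S-m|\le\varepsilon_0$ with probability $1-o(1)$.

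For any smaller height $y$, let $\mathcal E_y$ be the event that $|S-m|\le\varepsilon_0$ at all our heights above $y$. On $\mathcal E_y$ we have $\Im S\ge3\varepsilon_0$ and $|S|\le C$ at every height $y'\ge y$. Hence the $\cF_k$-measurable quantity $\|G^{(k)}\|_2^2$ is at most $C/y'$ there, and
\begin{equation} \label{eq:higher}
\E[\one_{\mathcal E_y}|\delta_k|^{2+\epsilon}]\le C(y')^{-1-\epsilon/2}\qquad\text{at height }y'\ge y .
\end{equation}

On $\mathcal E_y$, if $|\delta_k|\le\varepsilon_0$ at height $2^jy$, then $\Im Q^{(k)}\ge2^{-j}\varepsilon_0$ at height $y$. If this happens for no $j$, we use the bound $|1+Q^{(k)}|^{-1}\le Cn/y$. Therefore, at height $y$, the quantity
$$ W=\big\langle|1+Q^{(k)}|^{-1}\one_{|\delta_k|>\varepsilon_0}\big\rangle $$
satisfies
$$ \E[\one_{\mathcal E_y}W]\le C_v\sum_{j\geq0}2^j(2^jy)^{-1-\epsilon/2}\le C_v'y^{-1-\epsilon/2}. $$
Since $|S-\bar m|\ge\Im m$, equations \eqref{eq:quad} and \eqref{eq:self} show that on $\mathcal E_y$,
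\begin{equation} \label{eq:stab}
|S-m|\le C\big(\langle|\delta_k|\rangle+W+y/n\big)+o(1)\qquad\text{at height }y.
\end{equation}
Here $C$ does not depend on $v$, and the $o(1)$ is deterministic and uniform in $y$.

Fix $v$ small. The probability that $y$ is the largest height at which $|S-m|>\varepsilon_0$ is then $O(y^{-1-\epsilon/2})$. Summing over $y$ gives $\Prob(\mathcal E_\eta^c)\le C/\eta+o(1)$. Now \eqref{eq:R2} follows from \eqref{eq:higher} and \eqref{eq:stab} at $y=\eta$. \qed

\section{Proof of Lemma \ref{lemma:vectors}}

We treat $q=0$; for other $q$ one shifts all indices. We delete $K$ rows and encode the failure of the remaining rows to be Gaussian in a tensor. A suitable norm of this tensor is small at spectral scale $K$. We show that it stays small as the rows are put back and the scale shrinks.

\subsection*{Notation}
Fix an even integer $p\geq2$. Let $K$ be a large power of $2$, and set
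$$ J=K^3,\qquad\ell=\log K,\qquad L=e^{\sqrt\ell},\qquad\mathcal H=\{0,1,2,4,\dots,J\}. $$
We write $X\lesssim Y$ if $X\le\ell^CY$, with $C$ independent of $n$ and $K$. The symbol $o(1)$ refers to $n\to\infty$ with $K$ fixed. An event is \emph{likely} if its probability tends to one as $n\to\infty$ and then $K\to\infty$.

Let $\Gamma(y,Y)=\{\zeta:y\le\Im\zeta\le Y,\ |\Re\zeta|\le C_1\Im\zeta\}$, where $C_1$ is a large constant. For a Herglotz function $f$, the function $|(f-m)/(f-\bar m)|^2$ is subharmonic and comparable to $1\wedge|f-m|^2$. Apply the mean value inequality on dyadic pieces of $\Gamma(y,Y)$. Then \eqref{eq:R2} gives
\begin{equation} \label{eq:cone}
\E\Big[1\wedge\sup_{\Gamma(y,Y)}|f-m|^2\Big]\le\frac Cy+o(1),\qquad f=S_j\text{ or }Q_j .
\end{equation}

For $0\le j\le K$ define
$$ z_j=iL-j\alpha,\qquad\eta_j=\Im z_j\asymp L+j,\qquad\Gamma_j=\Gamma(\eta_j/2,2J), $$
$$ B_j=\sum_{h\in\mathcal H}\Im G_j(z_j+ih). $$
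Every point of $\Gamma_j$ is at bounded hyperbolic distance from some $z_j+ih$. Hence
\begin{equation} \label{eq:dom}
\Im G_j(\zeta)\preceq CB_j\qquad(\zeta\in\Gamma_j).
\end{equation}

Let $\mathcal O_j$ be the indexed family of matrices $\Theta_j=\eta_jG_j(\zeta)G_j(\zeta')$, where $\zeta$ and $\zeta'$ range over the points $z_j+ih$ and their conjugates. The index set does not depend on $j$ and has size $\lesssim1$. By the resolvent identity, each $\Theta_j$ is $\eta_j$ times a divided difference of $G_j$. Therefore
\begin{equation} \label{eq:rep}
\Theta_j=\int G_j(z_j+w)\,d\sigma(w)+\int\overline{G_j(z_j+w)}\,d\sigma'(w).
\end{equation}
Here $\sigma,\sigma'$ are complex measures of total variation $O(1)$, supported within $\eta_j/4$ of $i\mathcal H$, and $\sigma+\sigma'$ has total mass zero. To obtain them, use two point masses if $|\zeta-\zeta'|\ge\eta_j/8$, and Cauchy's formula on a circle of radius $\eta_j/4$ otherwise.

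We will also need to compare consecutive levels. If the measures belonging to $\Theta_{j-1}$ are inserted in the right side of \eqref{eq:rep}, the result is $t\Theta_j$ with $0<t\le1$. This holds because both $\eta$ and $\eta/(2\eta+h+h')$ are nondecreasing in $\eta$.

Let $P$ be the spectral projection of $H_K$ for $[-J,J]$, and let $V$ be its range. For $l>K$ put $y_l=x^{-1/2}Pr_l$. Then
\begin{equation} \label{eq:iso}
\Big\|\frac1n\sum_{l>K}y_ly_l^\T-P\Big\|\le\frac J{nx}.
\end{equation}
Call $l>K$ \emph{good} if $|r_l^\T G_Kr_l-(c+xm)|\le K^{-1/4}$ on $\Gamma_K$. With $g$ a standard Gaussian vector in $V$, define the symmetric tensor
$$ \cK=\frac1n\sum_{l\text{ good}}y_l^{\otimes p}-\E_g\,g^{\otimes p}. $$
It depends only on $x$ and the rows $r_l$, $l>K$.

For a tensor $\cT$, let $\cT[\Theta^1,\dots,\Theta^s]$ be the result of contracting $s$ disjoint pairs of its indices with the given matrices. If $\cT$ has order $k$, let $\|\cT\|_B^2=\langle\cT,B^{\otimes k}\cT\rangle$, and let $\|\cT\|_2$ be its Euclidean norm. Define
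$$ D_{j,s}=\sum_{\Theta^1,\dots,\Theta^s\in\mathcal O_j}\big\|\cK[\Theta^1,\dots,\Theta^s]\big\|_{B_j}^2,\qquad\Phi_j=\sum_{s=0}^{p/2}L^{-s/2}D_{j,s}. $$

\subsection*{Step 1: it is likely that $\Phi_K\lesssim K^{-1/2}$}
By exchangeability, \eqref{eq:m}, \eqref{eq:SM} and \eqref{eq:cone}, each index fails to be good with probability at most $CK^{-1/2}+o(1)$. So it is likely that at most $nK^{-1/4}$ indices are not good and that $|S_K-m|\le K^{-1/4}$ on $\Gamma_K$. We work on this event.

Let $l$ be good and $\Theta\in\mathcal O_K$. On $\Gamma_K$ we have $x^{-1}r_l^\T G_Kr_l-S_K=c/x+O(K^{-1/4})$. The real constant $c/x$ is annihilated in \eqref{eq:rep}. Moreover $(I-P)|\Theta|\preceq C(K/J)\Im G_K(iJ)$. It follows that
$$ y_l^\T\Theta y_l=\tr P\Theta+O(K^{-1/4}),\qquad\tr P\Theta=O(1). $$
We also have $y_l^\T B_Ky_l\lesssim1$ and $\|B_K\|_2^2+\|\Theta\|_2^2\lesssim1/K$.

If $2s=p$, the contractions of both terms of $\cK$ equal $\prod_i\tr P\Theta^i+O(K^{-1/4})$. So $D_{K,p/2}\lesssim K^{-1/2}$.

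If $2s<p$, we bound the two terms separately. Since $p-2s\ge2$, \eqref{eq:iso} shows that the squared norm of the first is
$$ \lesssim\frac1{n^2}\sum_{l,l'>K}(y_l^\T B_Ky_{l'})^2\lesssim\frac1K. $$
The Gaussian term obeys the same bound, by H\"older's inequality and the equivalence of moments of Gaussian polynomials.

\subsection*{Step 2: the effect of one row}
Fix $1\le j\le K$, and write $r=r_j$, $\eta=\eta_j$. Define
$$ T=(PB_jP|_V)^{-1/2}P,\qquad U(\zeta)=TG_j(\zeta). $$
These matrices are $\cF_j$-measurable, and $TB_jT^\T$ is the identity on $V$. By \eqref{eq:dom},
\begin{equation} \label{eq:Uop}
\|U(\zeta)\|^2\le C/\Im\zeta\qquad(\zeta\in\Gamma_j).
\end{equation}

Let $\Omega_j$ be the event on which $\dim V\le\ell J$, $|U(iJ)r|^2\le\ell^2$, and
$$ |S_j-m|+|Q_j-m|\le\tfrac12\Im m\quad\text{on }\Gamma(\ell^2\eta/2,2\ell^2J). $$
We have $\dim V\le2J\Im S_K(iJ)$. When $\dim V\le\ell J$, (i), (ii) and \eqref{eq:Uop} show that $|U(iJ)r|^2$ has conditional mean $O(\ell)$ and conditional variance $O(\ell/J)$. Together with \eqref{eq:cone}, this gives
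\begin{equation} \label{eq:Omega}
\Prob(\Omega_j^c)\le\frac C{\ell^2(L+j)}+o(1).
\end{equation}
Summing over $j$, we see that $\bigcap_{j=1}^K\Omega_j$ is likely.

On $\Omega_j$, the monotonicity properties of Herglotz functions give
$$ |1+Q_j|^{-1}+\Im Q_j+\Im S_j\lesssim1\quad\text{on }\Gamma_j. $$
Any $\zeta\in\Gamma_j$ can be joined to $iJ$ in $\Gamma_j$ by $O(\ell)$ steps of bounded hyperbolic length. For one such step,
$$ U(\zeta')-U(\zeta'')=(\zeta'-\zeta'')U(\zeta')G_j(\zeta''). $$
By \eqref{eq:Uop}, this matrix has squared Hilbert--Schmidt norm $O(\Im S_j(\zeta''))$, and it maps $r$ to a vector of squared length $O(\Im Q_j(\zeta''))$. Hence, on $\Omega_j$,
\begin{equation} \label{eq:UHS}
\|U(\zeta)\|_2\lesssim1,\qquad|U(\zeta)r|\lesssim1\qquad(\zeta\in\Gamma_j).
\end{equation}

Write $\Eg[\cdot]=\E_j[\one_{\Omega_j}\,\cdot\,]$. The first bound in \eqref{eq:UHS} defines an event in $\cF_j$ that contains $\Omega_j$. So we may assume it whenever we estimate $\Eg$.

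Let $U,U'$ be values of $U(\cdot)$ at points of $\Gamma_j$ or their conjugates, and put $v=Ur$, $v'=U'r$. Applying (ii) to each component, we get for every $\cF_j$-measurable tensor $\cT$
\begin{equation} \label{eq:key}
\E_j\big\|\cT[vv'^\T-U\Sigma_jU'^\T]\big\|_2^2\le C\eta^{-2}\|\cT\|_2^2 .
\end{equation}
In addition,
\begin{equation} \label{eq:means}
\|U\Sigma_jU'^\T\|\le\frac C\eta,\qquad\|U\Sigma_jU'^\T\|_2\lesssim\eta^{-1/2},\qquad\|U(\Sigma_j-I)U'^\T\|_2\le\gamma_j .
\end{equation}
Here $\gamma_j=C_K\|(\Sigma_j-I)G_j(i)\|_2$, and $\E\gamma_j^2=o(1)$ by \eqref{eq:R1}. Set
$$ \theta_j^2=\E_j\Big[\one_{\Omega_j^c}+1\wedge\sup_{\Gamma_j}|Q_j-m|^2\Big],\qquad\xi_j=\eta^{-1}+\theta_j\eta^{-1/2}+\gamma_j\eta^{1/2}. $$
By \eqref{eq:cone} and \eqref{eq:Omega}, $\E\xi_j\le C/(L+j)+o(1)$.

For $w$ within $\eta_{j-1}/4$ of $i\mathcal H$, consider the increment
$$ \Delta(w)=T\big(G_{j-1}(z_{j-1}+w)-G_j(z_j+w)\big)T^\T . $$
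Put $\zeta=z_{j-1}+w$, $U=U(\zeta)$ and $v=Ur$. Since $z_{j-1}-z_j=\alpha$, \eqref{eq:SM} and the resolvent identity give
\begin{equation} \label{eq:incr}
\Delta(w)=\Delta^0-\frac{vv^\T}{1+Q_j(\zeta)},\qquad\Delta^0=\alpha U\big(I-\alpha G_j(\zeta-\alpha)\big)U^\T .
\end{equation}
The matrix $\Delta^0$ is $\cF_j$-measurable, with $\|\Delta^0\|\lesssim\eta^{-1}$ and $\|\Delta^0\|_2\lesssim\eta^{-1/2}$. In particular $\|\Delta\|_2\lesssim1$ on $\Omega_j$. We claim that
\begin{gather}
\|\Eg\Delta\|_2\lesssim\xi_j,\qquad\|\Eg\Delta\|\lesssim\xi_j\eta^{-1/2}, \label{eq:E1}\\
\Eg\|\cT[\Delta]\|_2^2\lesssim\eta^{-1}\|\cT\|_2^2,\qquad\|\Eg\,\Delta^*\Delta\|\lesssim\eta^{-1}, \label{eq:E2}\\
\|\Eg\,\Delta(w_1)\otimes\dots\otimes\Delta(w_k)\|_2\lesssim\eta^{-1}\qquad(2\le k\le p). \label{eq:E3}
\end{gather}
Any of the factors may be replaced by its complex conjugate.

For \eqref{eq:E1}, let $\chi=\one_{\Omega_j}(1+Q_j(\zeta))^{-1}-\alpha$. Then $\E_j|\chi|^2\lesssim\theta_j^2$ and
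$$ \Eg\Delta=(\Delta^0-\alpha U\Sigma_jU^\T)-\E_j[\one_{\Omega_j^c}]\Delta^0-\E_j[\chi vv^\T]. $$
The first term has Hilbert--Schmidt norm $\lesssim\eta^{-3/2}+\gamma_j$. Test the last term against a matrix of unit Hilbert--Schmidt norm, and use Cauchy--Schwarz, \eqref{eq:key} and \eqref{eq:means}. The result is $\lesssim\theta_j\eta^{-1/2}$, and it is $\lesssim\theta_j\eta^{-1}$ if the test matrix has rank one. The middle term obeys the same two bounds. This proves \eqref{eq:E1}.

The first bound in \eqref{eq:E2} follows from \eqref{eq:key}, \eqref{eq:means} and \eqref{eq:incr}. The second follows from \eqref{eq:UHS} and $\|\E_jvv^*\|\le C/\eta$.

For \eqref{eq:E3}, take a conditionally independent copy of $(r,\one_{\Omega_j})$, and mark it with a tilde. The square of the left side is the expectation of $\prod_i\langle\Delta(w_i),\tilde\Delta(w_i)\rangle$ on $\Omega_j\cap\tilde\Omega_j$. Each factor is $\lesssim1$. By \eqref{eq:incr} it is also $\lesssim\eta^{-1}+|\langle v,\tilde v\rangle|^2$. Finally, \eqref{eq:key} and \eqref{eq:means} bound the fourth moment of $\langle v,\tilde v\rangle$, for fixed $\tilde v$, by $C|\tilde v|^4\eta^{-2}$. Cauchy--Schwarz applied to two of the factors gives \eqref{eq:E3}.

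\subsection*{Step 3: it is likely that $\Phi_0\le\ell\Phi_K$}
By the definition of $B_j$ and the observation after \eqref{eq:rep},
$$ TB_{j-1}T^\T=I+\Delta_B,\qquad T\Theta_{j-1}T^\T=t\,T\Theta_jT^\T+\Delta_\Theta,\qquad0<t\le1 . $$
Here $\Delta_B$ and $\Delta_\Theta$ are integrals of $\Delta(w)$ and $\overline{\Delta(w)}$ against measures of total variation $\lesssim1$. So they too satisfy \eqref{eq:E1}--\eqref{eq:E3}.

Let $\hat\cK=((PB_jP)^{1/2})^{\otimes p}\cK$. Each summand of $D_{j-1,s}$ has the form
$$ \big\langle\hat\cK[\cdots],\,(I+\Delta_B)^{\otimes(p-2s)}\hat\cK[\cdots]\big\rangle, $$
where each bracket contains $s$ matrices $t\,T\Theta_jT^\T+\Delta_\Theta$. Expand this by multilinearity. Consider a term with $i$ factors $\Delta_\Theta$ on the left, $i'$ on the right, and $k$ factors $\Delta_B$. We bound its $\Eg$-expectation in four cases.

\begin{enumerate}[(a)]
\item The terms with $i=i'=k=0$ add up to at most $D_{j,s}$.

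\item If $i=i'=0$ and $k=1$, the bound is $\lesssim\xi_j\eta^{-1/2}D_{j,s}$, by \eqref{eq:E1}.

\item If $i+i'\ge1$, the bound is $\lesssim\xi_j(D_{j,s-i}D_{j,s-i'})^{1/2}$. By symmetry assume $i\ge1$. If $i'=k=0$, use \eqref{eq:E1} when $i=1$ and \eqref{eq:E3} when $i\ge2$. Otherwise, let the factors $\Delta_B$ act on the right tensor, so that each side contains an increment. Apply Cauchy--Schwarz, use \eqref{eq:E2} for one increment on each side, and bound the others by their Hilbert--Schmidt norms.

\item If $i=i'=0$ and $k\ge2$, then $s<p/2$ and the bound is
$$ \lesssim(\eta^{-2}+\gamma_j^2)D_{j,s}+\eta^{-2}D_{j,s+1}. $$
To see this, let $Z=\eta^{-1}I+\sum vv^*$. The sum is over $v=U(\zeta)r$, with $\zeta$ one of the points $z_{j-1}+ih$ or their conjugates. On $\Omega_j$ we have $\pm\Delta_B\preceq\ell^CZ$ and $\|Z\|\lesssim1$. So, if $\cT$ is the contracted tensor, the term is
$$ \lesssim\langle\cT,(Z\otimes Z\otimes I\otimes\dots\otimes I)\cT\rangle. $$
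The parts containing $\eta^{-1}I$ have expectation $\lesssim\eta^{-2}\|\cT\|_2^2$. The other parts have the form $\|\cT[vv'^\T]\|_2^2$, and we apply \eqref{eq:key} to them. It remains to note that, for some $\Theta_j\in\mathcal O_j$,
$$ \|U\Sigma_jU'^\T-\eta^{-1}T\Theta_jT^\T\|_2\lesssim\eta^{-3/2}+\gamma_j. $$
\end{enumerate}

Now multiply by $L^{-s/2}$ and sum over $s$. The weights gain a factor of at least $L^{1/4}$ in (c), and lose a factor $L^{1/2}$ in (d). Since $\eta\geq L$, we obtain
$$ \E_j[\one_{\Omega_j}\Phi_{j-1}]\le(1+b_j)\Phi_j,\qquad b_j=\ell^C\big(L^{-1/4}\xi_j+L^{1/2}\eta_j^{-2}+\gamma_j^2\big). $$
Moreover $\sum_{j=1}^K\E b_j\lesssim L^{-1/4}+o(1)$.

Let $\mathcal G_j=\sigma(x,r_{j+1},\dots,r_n)\subset\cF_j$, and put $\bar b_j=\E[b_j\mid\mathcal G_j]$. The variable $\Phi_j$ is $\mathcal G_j$-measurable, and $\Omega_j\in\mathcal G_{j-1}$. Hence
$$ \Phi_j\prod_{i=j+1}^K\frac{\one_{\Omega_i}}{1+\bar b_i} $$
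is a nonnegative supermartingale as $j$ decreases from $K$ to $0$. It is likely that all the $\Omega_i$ occur and that $\prod_i(1+\bar b_i)\le2$. Markov's inequality, conditionally on $\mathcal G_K$, completes this step.

\subsection*{Step 4: conclusion}
Let $\Pi$ be the spectral projection of $H_0$ for $[-R,R]$, and let $u$ be a unit vector in its range. Once $L\ge R$, we have $uu^\T\preceq2LB_0$. By Steps 1 and 3 it is likely that, for all such $u$,
\begin{equation} \label{eq:moments}
\Big|\frac1n\sum_{l\text{ good}}\langle y_l,u\rangle^p-(p-1)!!\,|Pu|^p\Big|^2\le(2L)^pD_{0,0}\lesssim L^pK^{-1/2}.
\end{equation}
The right side tends to zero as $K\to\infty$.

It remains to remove $P$. From $(H_K-i)u=(H_0-i)u-\sum_{k\le K}r_k\langle r_k,u\rangle$ we get
$$ |(I-P)u|\le\frac{R+1}J+\Big(\sum_{k\le K}|(I-P)G_K(i)r_k|^2\Big)^{1/2}\Big(\sum_{k\le K}|\Pi r_k|^2\Big)^{1/2}. $$
By (i), the first sum has conditional mean at most $C(K/J)\Im S_K(iJ)$ given $(x,H_K)$. By exchangeability, the second has conditional mean
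$$ \frac Kn\tr\Pi(H_0+nx)\le CKL\Im S_0(iL) $$
given $(x,H_0)$. So it is likely that $|(I-P)u|^2\lesssim L/K$ for all $u$ as above.

We also have $\frac1n\sum_{l\geq1}\langle r_l,u\rangle^2=x+o(1)$. Since $P$ commutes with $H_K$, \eqref{eq:iso} gives
$$ \frac1n\sum_{l>K}\langle r_l,(I-P)u\rangle^2\le x|(I-P)u|^2+o(1). $$
Thus replacing $\langle y_l,u\rangle$ by $x^{-1/2}\langle r_l,u\rangle$ has a vanishing effect on the empirical distribution.

The set of good indices does not depend on $p$, and it omits a vanishing fraction of the rows. By \eqref{eq:moments} and the method of moments, the symmetrized empirical distribution of $x^{-1/2}\langle r_l,u\rangle$ tends to $N(0,1)$ in probability, uniformly in $u$. This distribution does not depend on $K$, so the convergence holds as $n\to\infty$. Characteristic functions then converge locally uniformly, which is the lemma. \qed

\section{Proof of Lemma \ref{lemma:minor}}

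Fix $q\ge0$. We prove the lemma for $S_{q+1}$. Let $\nu=\sum_j\delta_{\mu_j}$ and $\omega$ be the measures of the limits $S_{q+2}$ and $Q_{q+2}$.

We first show that the row $r_{q+2}$ is locally Gaussian given $S_{q+2}$. Let $\varphi\ge0$ be continuous and compactly supported. Let $Y$ be the integral of $\varphi$ against the measure of $\mathbf Q_q$, which is the limit of $X_q^\T\varphi(H_{q+2})X_q$. Let $F$ be a bounded continuous function of $(x,S_{q+2})$ that vanishes when $|S_{q+2}(i)|$ is large.

On the support of $F$, the rank of $\varphi(H_{q+2})$ is bounded. So $FY_{11}$ and $FY_{22}$ are bounded in $L^2$ uniformly in $n$, by (i) and (ii). Also $Y_{12}^2e^{-Y_{22}/2}\le Y_{11}$. These bounds justify the differentiation and the passage to the limit below.

By \eqref{eq:down} and \eqref{eq:wood}, the law of $(x,S_{q+2},\mathbf Q_q)$ is unchanged when $\mathbf Q_q$ is conjugated by a rotation. Hence $\E[Fe^{-e^\T Ye/2}]$ does not depend on $e=(\sin t,\cos t)^\T$. Differentiating twice at $t=0$ gives
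$$ \E\big[F\,(Y_{12}^2-Y_{11}+Y_{22})\,e^{-Y_{22}/2}\big]=0 . $$

At finite $n$, both $F$ and $Y_{22}$ are $\cF_{q+1}$-measurable, while
$$ \E_{q+1}Y_{11}=\tr\Sigma_{q+1}\varphi(H_{q+2}),\qquad\E_{q+1}Y_{12}^2=r_{q+2}^\T\varphi(H_{q+2})\Sigma_{q+1}\varphi(H_{q+2})r_{q+2}. $$
By \eqref{eq:R1} we may replace $\Sigma_{q+1}$ by $I$. In the limit we obtain
\begin{equation} \label{eq:stein}
\E\big[F\,\big(\omega(\varphi+\varphi^2)-\nu(\varphi)\big)\,e^{-\omega(\varphi)/2}\big]=0 .
\end{equation}

Let $\varphi_t$ solve $\partial_t\varphi_t=-\varphi_t(1+\varphi_t)$ with $\varphi_0=\varphi$. The factor $e^{\nu(\log(1+\varphi_t))/2}$ can be absorbed into $F$. So \eqref{eq:stein} says that
$$ \E\Big[F\exp\Big(\tfrac12\nu(\log(1+\varphi_t))-\tfrac12\omega(\varphi_t)\Big)\Big] $$
is constant in $t$. It tends to $\E F$ as $t\to\infty$. Therefore
$$ \E[e^{-\omega(\varphi)/2}\mid x,S_{q+2}]=\prod_j(1+\varphi(\mu_j))^{-1/2}. $$
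This means that $\omega=\sum_jh_j^2\delta_{\mu_j}$, where the $h_j$ are independent standard Gaussians given $(x,S_{q+2})$. As in the proof of \eqref{eq:down}, it follows that
\begin{equation} \label{eq:up}
Q_{q+2}(\zeta)=S_{q+2}(\zeta)+\sum_j\frac{h_j^2-1}{\mu_j-\zeta}.
\end{equation}

We now derive the loop equations. Write $S=S_{q+1}$, $Q=Q_{q+2}$ and $\sa=1/(1+Q)$. By \eqref{eq:SM}, $\sa=1-(M_{q+1})_{11}$. Hence \eqref{eq:down} gives
\begin{equation} \label{eq:cond}
\E[\sa\mid x,S]=1-c-xS ,
\end{equation}
and likewise for derivatives.

Fix a nonreal $\zeta$, and let $\mathcal D=\sum_j(\mu_j-\zeta)^{-1}h_j\partial_{h_j}$. We have $\mathcal DQ(w)=2Q[\zeta,w]$ and $S=S_{q+2}-(\log(1+Q))'$. A direct computation gives
\begin{gather*}
\mathcal D\sa(\zeta)=2\sa'(\zeta),\qquad\sa(\zeta)\,\mathcal DS(w)=2\partial_w\sa[\zeta,w],\\
\sa\,(Q-S_{q+2})=1-\sa(1+S)+\sa' .
\end{gather*}

Let $f$ be a polynomial in finitely many values $S(w_i)$, with coefficients that are bounded functions of $x$, multiplied by
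$$ \chi=(1+S(\zeta)S(\bar\zeta)/M)^{-d}. $$
Here $M\geq1$, $d$ is large compared with the degree, and we count $\zeta,\bar\zeta$ among the $w_i$. By \eqref{eq:up} and Gaussian integration by parts given $(x,S_{q+2})$,
$$ \E[f\,\sa(\zeta)(Q-S_{q+2})(\zeta)]=\E\,\mathcal D(f\sa(\zeta)). $$
To justify this, note that \eqref{eq:infty} forces $\nu$ to have infinitely many atoms, so $1/\Im Q$ has all conditional moments. Both sides are absolutely integrable, by the formulas above, \eqref{eq:down} and the decay of $\chi$.

Insert the formulas, apply \eqref{eq:cond} and \eqref{eq:quad}, and absorb a factor $x$ into $f$. The result is
\begin{equation} \label{eq:loop}
\E\Big[f\cdot\big((S-m)(S-\bar m)+S'\big)(\zeta)+2\sum_i\frac{\partial f}{\partial S(w_i)}\,\partial_{w_i}S[\zeta,w_i]\Big]=0 .
\end{equation}

As in \cite{BMP}, this equation bounds the moments of $S$. Take $f=\bar S^2(1+|S|^2)^k\chi$, evaluated at $\zeta$. Derivatives of $S$ are $O(|S(\zeta)|)$, and $|\nabla\chi|\le C\chi/(1+|S|)$. So
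$$ \E[(1+|S|)^{2k+4}\chi]\le C\,\E[(1+|S|)^{2k+3}\chi] $$
with $C$ independent of $M$. Letting $M\to\infty$, we see that $S(\zeta)$ has all moments and that \eqref{eq:loop} holds without $\chi$.

Finally, put $s(w)=(S(w/\Im m)-\Re m)/\Im m$. Then \eqref{eq:loop} becomes the hypothesis of Lemma \ref{lemma:BH}. This remains true after reweighting by any bounded nonnegative function of $x$. Since $\Im m=\pi p_c(x)$, the lemma follows. \qed

\section{Proof of Lemma \ref{lemma:top}}

We condition on $x$ throughout, and set
$$ \rho=p_c(x),\qquad\kappa=\frac{c-1-x}{2x}\neq0 . $$
For a configuration $\lambda$, let $N_\lambda(t)$ be its counting function, normalized by $N_\lambda(0)=0$. Put
$$ \|\lambda\|_*=1+\sup_{t\in\R}\frac{|N_\lambda(t)-\rho t|}{(1+|t|)^{1/4}} . $$

Let $q\in\{0,1\}$, and let $\lambda$ and $\mu$ be the poles of $S_q$ and $S_{q+2}$. For both values of $q$, $\mu$ is a $\Sine_1$ process by Lemma \ref{lemma:minor}. By interlacing, the counts of $\lambda$ and $\mu$ in any interval differ by at most $2$. So Lemma \ref{lemma:count} in the appendix gives
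\begin{equation} \label{eq:tail}
\E\exp(C\|\lambda\|_*^{3/2})<\infty\qquad\text{for every }C .
\end{equation}
All sums and products over $\lambda$ or $\mu$ below are principal values. By \eqref{eq:infty} and \eqref{eq:down},
\begin{equation} \label{eq:pv}
S_q=\Re m+\sum_j\frac1{\lambda_j-\zeta},\qquad I-M_q=-x\Big(\kappa I+\sum_j\frac{g_jg_j^\T}{\lambda_j-\zeta}\Big).
\end{equation}
The first formula also holds for $S_{q+2}$ and $\mu$. By \eqref{eq:wood}, $\mu$ is thus formally the spectrum of $\operatorname{diag}(\lambda)+\kappa^{-1}gg^\T$, where $g$ has rows $g_j^\T$.

For $1\le i\le k$, fix nonreal $y_i,z_i$ lying in the same half-plane as each other, and let
$$ F(\lambda)=\prod_j\prod_{i=1}^k\frac{\lambda_j-y_i}{\lambda_j-z_i}. $$
We will construct a function $\tilde F$, which does not depend on $q$, such that
\begin{equation} \label{eq:deconv}
F(\lambda)=\E[\tilde F(\mu)\mid\lambda],\qquad|\tilde F(\mu)|\le\exp(C\|\lambda\|_*^{3/2}).
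\end{equation}

This implies the lemma. Indeed, by \eqref{eq:tail}, $\E F(\lambda)$ is then the same for $q=0$ and $q=1$. Differentiating once in each $y_i$ at $y_i=z_i$ shows that $S_0$ and $S_1$ have the same joint moments at nonreal points. We have $|S_q(z)|\le C\|\lambda\|_*$ locally uniformly. With \eqref{eq:tail}, this justifies the differentiation and shows that the moments determine the law. So $S_0$ and $S_1$ have the same law, and Lemma \ref{lemma:minor} applies to $S_1$.

\subsection*{Finite matrices}
For a real symmetric $d\times d$ matrix $W$, let $F(W)$ be $F$ evaluated on its spectrum. This function and all its derivatives are bounded. Let $\partial$ be the symmetric matrix of derivatives for which $\partial e^{\tr\Theta W}=\Theta e^{\tr\Theta W}$ for symmetric $\Theta$. If $g$ is a $d\times2$ standard Gaussian matrix, then $\kappa^{-1}gg^\T$ has characteristic function $\det(I-2i\Theta/\kappa)^{-1}$. By Fourier inversion and a cutoff,
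\begin{equation} \label{eq:finite}
F(W)=\E\tilde F(W+\kappa^{-1}gg^\T),\qquad\tilde F:=\det(I-2\partial/\kappa)F .
\end{equation}

We compute $\tilde F$ with Grassmann variables, as one does for Cayley-type identities \cite{CSS}. Normalize the Berezin integral by $\int e^{\bar\theta^\T B\theta}=\det B$, and put $V=\frac12(\bar\theta\theta^\T-\theta\bar\theta^\T)$. Then
$$ \tilde F(W)=\int e^{\bar\theta^\T\theta}F(W-2V/\kappa). $$
Let $G=(W-\zeta)^{-1}$ and $\mathsf n(\zeta)=\bar\theta^\T G\theta$. Since $G$ is symmetric, we have $\tr GV=\mathsf n$ and $VGV=-\frac12\mathsf nV$. Expanding the logarithm of the determinant gives
$$ \det(W-2V/\kappa-\zeta)=\det(W-\zeta)\,(1+\mathsf n(\zeta)/\kappa)^{-2}. $$
For nilpotent $u$ we have $(1+u)^{-2}=\int_0^\infty te^{-t(1+u)}dt$ and $(1+u)^2=\partial_\tau^2e^{\tau(1+u)}|_{\tau=0}$. Hence
\begin{equation} \label{eq:Ftilde}
\tilde F(W)=\int_{\R_+^k}\Big(\prod_{i=1}^kt_ie^{-t_i}\partial_{\tau_i}^2\Big)\Big[e^{\sum_i\tau_i}\Psi(W;t,\tau)\Big]_{\tau=0}dt,
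\end{equation}
where
\begin{align*}
\Psi(W;t,\tau)&=F(W)\det\Big(I-\frac1\kappa\sum_{i=1}^k\Big(\frac{t_i}{W-y_i}-\frac{\tau_i}{W-z_i}\Big)\Big)\\
&=\frac{\prod_{l=1}^{2k}\det(W-w_l)}{\prod_{i=1}^k\det(W-z_i)^2}.
\end{align*}
The numbers $w_l$ are the eigenvalues of the $2k\times2k$ matrix $\operatorname{diag}(y,z)+\kappa^{-1}ee^\T$, where $e$ has entries $\sqrt{t_i}$ and $\sqrt{-\tau_i}$. For $|\tau_i|\le1$, this matrix is within $C(1+|t|)^{1/2}$ of a real symmetric matrix, where $|t|=\sum_it_i$. Therefore
\begin{equation} \label{eq:roots}
|w_l|\le C(1+|t|),\qquad|\Im w_l|\le C(1+|t|)^{1/2}.
\end{equation}
We define $\tilde F(\mu)$ by \eqref{eq:Ftilde}, with principal value products over $\mu$ in place of the ratios of determinants.

\subsection*{Passage to the limit}
A sharp truncation of $\lambda$ could make $\Psi$ grow faster than $e^{|t|}$. We therefore let the density decrease gradually. Fix a large integer $M$, and for $\Lambda\geq1$ put
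$$ f_\Lambda=\frac\rho M\sum_{i=1}^M\one_{[-2^i\Lambda,2^i\Lambda]} . $$
Let $W_\Lambda$ be the diagonal matrix whose entries are the $\lambda_j\in[-\Lambda,\Lambda]$, together with the points $\pm u$, $u>\Lambda$, at which $\int_\Lambda^uf_\Lambda$ first reaches a positive integer. Let $W_\Lambda'=W_\Lambda+\kappa^{-1}gg^\T$. Here we use the given $g_j$ at the points $\lambda_j$, and new Gaussian vectors at the added points.

By interlacing, the counting function of $W'_\Lambda$ at $u$ differs from $\int_0^uf_\Lambda$ by at most $C\|\lambda\|_*(1+|u|)^{1/4}$. We claim that for fixed nonreal $z$ and all $w\in\C$,
\begin{equation} \label{eq:growth}
\log\Big|\frac{\det(W_\Lambda'-w)}{\det(W_\Lambda'-z)}\Big|\le C\Big(\frac{|w|}M+|\Im w|+\|\lambda\|_*(1+|w|)^{1/3}\Big),
\end{equation}
with $C$ independent of $M$, $\Lambda$, $\lambda$ and $g$.

The left side increases with $|\Im w|$, so we may assume $|\Im w|\ge1$. By integration by parts, replacing the eigenvalues by the density $f_\Lambda$ costs at most
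$$ C\|\lambda\|_*\int\frac{(1+|u|)^{1/4}|w-z|}{|u-w||u-z|}\,du\le C\|\lambda\|_*(1+|w|)^{1/3}. $$
For the density itself, we have
$$ 0\le\int_{-R}^R\log\Big|1-\frac wu\Big|\,du\le R\,\iota\Big(\frac{|\Re w|}R\Big)+\pi|\Im w|, $$
where
$$ \iota(s)=(1+s)\log(1+s)+(1-s)\log|1-s|\le C\min(s^2,\sqrt s). $$
The sum of $R\,\iota(|\Re w|/R)$ over $R=2^i\Lambda$ is $O(|w|)$. Multiplying by $\rho/M$ proves \eqref{eq:growth}.

The added points are symmetric and have bounded density. So their contributions to $\tr(W_\Lambda-\zeta)^{-1}$, and to the mean and variance of $g^\T(W_\Lambda-\zeta)^{-1}g$, are $O(1/\Lambda)$. In particular $F(W_\Lambda)\to F(\lambda)$. By \eqref{eq:pv} and \eqref{eq:wood},
\begin{align*}
\tr(W_\Lambda'-\zeta)^{-1}&=\tr(W_\Lambda-\zeta)^{-1}-\big(\log\det(\kappa I+g^\T(W_\Lambda-\zeta)^{-1}g)\big)'\\
&\longrightarrow\sum_j\frac1{\mu_j-\zeta}
\end{align*}
locally uniformly, in probability given $\lambda$. Pass to a sequence $\Lambda\to\infty$ along which the convergence is almost sure.

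The ratio in \eqref{eq:growth} then converges to the corresponding product over $\mu$ whenever $w$ is in the half-plane of $z$. By \eqref{eq:growth} and Vitali's theorem, it converges for all $w$. Hence $\Psi(W_\Lambda';t,\tau)\to\Psi(\mu;t,\tau)$.

Express the $\tau$-derivatives in \eqref{eq:Ftilde} by Cauchy's formula on $|\tau_i|=1$. If $M$ is large enough, then \eqref{eq:roots} and \eqref{eq:growth} bound the integrand by
$$ C\exp\big(-|t|/2+C\|\lambda\|_*(1+|t|)^{1/3}\big). $$
The integral of this function is at most $\exp(C\|\lambda\|_*^{3/2})$. We apply dominated convergence, first in \eqref{eq:Ftilde} and then in \eqref{eq:finite}, and obtain \eqref{eq:deconv}. \qed

\appendix
\section{Estimate of the Counting Function of the Sine Process}

\begin{lemma} \label{lemma:count}
If $\mu$ is a $\Sine_1$ process of intensity $\rho$, then $\Prob(\|\mu\|_*>u)\le Ce^{-u^2/C}$ for all $u>0$, where $C$ depends only on $\rho$.
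\end{lemma}

\begin{proof}
By scaling, assume $\rho=1$. Let $\theta_j$ be the eigenangles of the CUE of size $d$. The strong Szeg\H{o} theorem and the monotonicity of normalized Toeplitz determinants \cite[Chapter 6]{Simon} give, for real Lipschitz $f$,
$$ \E\exp\Big(\sum_jf(\theta_j)-d\hat f_0\Big)\le\exp\Big(\sum_{k\ge1}k|\hat f_k|^2\Big). $$
Consider an arc containing $t$ points on average, with $d$ large. Its indicator lies between two piecewise linear functions that satisfy $d\hat f_0=t+O(1)$ and $\sum_kk|\hat f_k|^2\le C\log(2+t)$. So the number $\mathcal N$ of points in the arc satisfies
\begin{equation} \label{eq:subg}
\E e^{s(\mathcal N-t)}\le\exp\big(C|s|+Cs^2\log(2+t)\big)\qquad(s\in\R).
\end{equation}

By the Dyson--Gunson theorem \cite{G}, taking every second point of the union of two independent COE spectra gives a CUE spectrum. Thus the sum of two independent COE counts equals twice a CUE count, up to an error of one. By Jensen's inequality, \eqref{eq:subg} holds for the COE. Letting $d\to\infty$, it holds for $\Sine_1$. Hence, for large $u$,
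$$ \Prob\big(|N_\mu(t)-t|>u(1+|t|)^{1/4}\big)\le2\exp\Big(-\frac{u^2(1+|t|)^{1/2}}{C\log(2+|t|)}\Big). $$
We sum over integers $t$ and use the monotonicity of $N_\mu$.
\end{proof}

\end{document}
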